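# A Short Proof of the Cutoff Theorem for Matching with Resource-Regional Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Garrido-Lucero, Sokolov, Loiseau and Mauras on college admissions with resource-regional caps and strict preferences: every optimal cutoff profile induces a direct-envy stable matching, and every such matching is induced by exactly one optimal profile. As in their mechanisms, a college's cutoff for admission without a resource is always kept at least as high as its other cutoffs. We order the contracts so that stability and optimality become statements about one set, generated by the contracts that students want but cannot feasibly take. The proof needs no case analysis on seats and resources, and it gives a formula for the optimal profile.

It follows that direct-envy stable matchings exist. Cutoff mechanisms run to an optimal profile find one with at most $N^3$ accepted updates, where $N$ is the largest of the numbers of students, colleges and resources. This bound cannot also cover rejected attempts: their random mechanism may need $\Omega(N^4)$ draws in expectation.

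## 1 Introduction

This paper reproves the central result on matching with resource-regional caps (RRC), a model due to Garrido-Lucero et al. (2025), henceforth GSLM. A student may receive, along with her college seat, a unit of a resource that several colleges share, such as a dormitory room. Stable matchings can fail to exist, as they already do under regional caps (Kamada and Kojima, 2017). GSLM therefore introduce *direct-envy stability*. Their Proposition 5 identifies the matchings with this property with the *optimal cutoff profiles*, and their Proposition 6 deduces existence and three mechanisms.[^1]

The closest earlier result is that of Aziz et al. (2024), who characterize cutoff stable matchings by minimal cutoffs under hereditary constraints. They have one independent cutoff per project. Under RRC a college has one cutoff per resource, and these are linked, because a student who qualifies for a seat with a room also qualifies for the seat alone.

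We encode the link in a partial order on contracts. Given a matching $\mu$, let $B(\mu)$ consist of the contracts that students want but cannot feasibly take, and let ${\uparrow}B(\mu)$ consist of these and all contracts that follow them in the order. Then:

1. A feasible, individually rational $\mu$ is direct-envy stable exactly when withholding ${\uparrow}B(\mu)$ leads the students to choose $\mu$.
2. A profile that induces a feasible $\mu$ is optimal exactly when it withholds ${\uparrow}B(\mu)$ and nothing else.

Both directions of the theorem, and uniqueness, follow at once. The argument uses no earlier result.

Section 2 recalls the model, and Section 3 introduces the order and the first statement. Section 4 gives the second statement and the theorem, and Section 5 compares our proof with the original. Section 6 treats mechanisms and Section 7 lists two open questions. Appendix A contains all proofs, and Appendix B discusses related work.

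[^1]: We follow the definitions and numbering of the version of GSLM with increasing cutoffs.

## 2 Model

There are finite sets $\mathcal S$ of **students**, $\mathcal C$ of **colleges** and $\mathcal R$ of non-empty **resources**. The **empty resource** $r_0$ stands for admission with a seat only, and $\mathcal R_0=\mathcal R\cup\{r_0\}$. The set of **contracts** is $\mathcal X=\mathcal S\times\mathcal C\times\mathcal R_0$.

College $c$ has $q_c$ seats and a strict priority order $\succ_c$ on $\mathcal S$. Resource $r\in\mathcal R$ has $q_r$ units, which can be used only in its **region** $C_r\subseteq\mathcal C$. Regions may overlap, and the empty resource is unrestricted.

Student $s$ has a strict preference $\succ_s$ on $(\mathcal C\times\mathcal R_0)\cup\{\emptyset\}$. The contract $(s,c,r)$ is **acceptable** if $(c,r)\succ_s\emptyset$. We do not need the normalization of GSLM that $s$ prefers an acceptable $(c,r)$, $r\in\mathcal R$, to $(c,r_0)$.

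## 3 Matching and Stability

A **matching** $\mu\subseteq\mathcal X$ has at most one contract per student. We write $\mu_s$ for the assignment of $s$, which is $\emptyset$ if she is unmatched. The matching is **feasible** if it respects all quotas and regions, and **individually rational** if all its contracts are acceptable.

For a contract $x$ of student $s$, let $\mu[x]=(\mu\setminus\{\mu_s\})\cup\{x\}$. In particular, $\mu[x]=\mu$ when $x\in\mu$. The set of **wanted** contracts is
$$W(\mu)=\{(s,c,r)\in\mathcal X:(c,r)\succ_s\mu_s\}.$$

### 3.1 Direct-Envy Stable Matchings

The two definitions below are those of GSLM.

**Definition 1.** Let $\mu$ be feasible and individually rational, and let $x=(s,c,r)\in W(\mu)$.

- The contract $x$ **waste-blocks** $\mu$ if $\mu[x]$ is feasible.
- The contract $x$ **direct-envy-blocks** $\mu$ if there is $(s',c,r')\in\mu$ such that $s\succ_c s'$, $r\in\{r',r_0\}$, and $(\mu\setminus\{\mu_s,(s',c,r')\})\cup\{x\}$ is feasible.

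**Definition 2.** A waste-blocking contract $x$ is **dominated** by a contract $y\notin\mu$ of the same college if $y$ neither waste-blocks nor direct-envy-blocks $\mu$, but direct-envy-blocks $\mu[x]$. A feasible, individually rational matching is **direct-envy stable** if no contract direct-envy-blocks it and all its waste-blocking contracts are dominated.

### 3.2 An Order on Contracts

**Definition 3.** For two contracts of the same college, set
$$(s',c,r')\sqsubseteq(s,c,r)\quad\Longleftrightarrow\quad s'\succeq_c s\ \text{ and }\ r'\in\{r,r_0\}.$$
Contracts of different colleges are incomparable. When $y\sqsubseteq x$, we say that $y$ **precedes** $x$.

In words, $y$ has at least the priority of $x$ and asks for no more. This is a partial order. For $Y\subseteq\mathcal X$, let ${\uparrow}Y$ be the set of contracts preceded by some member of $Y$, and call $Y$ **closed** if ${\uparrow}Y=Y$. Finally, let
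$$B(\mu)=\{x\in W(\mu):\mu[x]\text{ is infeasible}\}.$$
The waste-blocking contracts are then those in $W(\mu)\setminus B(\mu)$.

Quotas and regions enter the proof of the theorem only through the next lemma and the feasibility of the empty matching.

**Lemma 1.** *Let $\mu$ be feasible and individually rational.*

*(a) A contract direct-envy-blocks $\mu$ if and only if it is wanted and precedes a contract of another student in $\mu$.*

*(b) If $y\in B(\mu)$ precedes $x$ and $\mu[x]$ is feasible, then $x$ and $y$ belong to different students.*

**Lemma 2.** *A feasible, individually rational matching $\mu$ is direct-envy stable if and only if*
$$W(\mu)\subseteq{\uparrow}B(\mu)\subseteq\mathcal X\setminus\mu. \tag{1}$$

## 4 Cutoffs

**Definition 4.** A **cutoff profile** is a matrix $\Theta=(\theta^c_r)_{c\in\mathcal C,\,r\in\mathcal R_0}$ with entries in $\{0,\dots,|\mathcal S|\}$ such that $\theta^c_{r_0}\ge\theta^c_r$ for all $c$ and $r$. It **offers** $(s,c,r)$ if $s$ is among the first $\theta^c_r$ students of $c$. The remaining contracts form the **withheld set** $Z(\Theta)$. The **induced matching** $\mu(\Theta)$ gives each student her best acceptable offered contract, if she has one.

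Two facts restate this definition.

First, *$\Theta\mapsto Z(\Theta)$ is a bijection from profiles to closed sets.* Indeed, closure under passing to a student of lower priority says that each pair $(c,r)$ has a cutoff. Closure under passing from $r_0$ to $r$ says that $\theta^c_{r_0}\ge\theta^c_r$.

Second, an individually rational matching $\mu$ equals $\mu(\Theta)$ if and only if its contracts are offered and nothing better is, that is,
$$W(\mu)\subseteq Z(\Theta)\subseteq\mathcal X\setminus\mu. \tag{2}$$

**Definition 5.** To **raise** a cutoff $\theta^c_r<|\mathcal S|$ is to increase it by one, and to increase $\theta^c_{r_0}$ with it if the two were equal. A profile is **optimal** if its induced matching is feasible and every raise makes the induced matching infeasible.[^2]

[^2]: Carrying $\theta^c_{r_0}$ along is the convention of GSLM's proof and mechanisms. One may instead allow only those one-entry increases that yield a profile. The optimal profiles are the same, because the "only if" part of Lemma 3 uses only such increases.

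**Lemma 3.** *Suppose that $\mu=\mu(\Theta)$ is feasible. Then $\Theta$ is optimal if and only if $Z(\Theta)={\uparrow}B(\mu)$.*

For an optimal profile, conditions (1) and (2) are therefore the same condition. This gives the theorem.

**Theorem 1 (GSLM, Proposition 5, with an explicit profile).** *In every RRC market, each optimal profile induces a direct-envy stable matching, and each direct-envy stable matching $\mu$ is induced by exactly one optimal profile. In that profile, $\theta^c_r$ is the number of students whom $c$ ranks above the first student $s$ with*
$$(s,c,r)\in B(\mu)\quad\text{or}\quad(s,c,r_0)\in B(\mu),$$
*and $\theta^c_r=|\mathcal S|$ if there is no such student. Moreover, a direct-envy stable matching exists.*

## 5 Comparison with Garrido-Lucero et al. (2025)

The original proof, the only other one we know, treats wasted seats and wasted resources separately. For a wasted seat, it argues in turn that the resource involved is non-empty, that it is exhausted, that the student holds it at another college, and that the contract is dominated. The converse builds a profile and splits again according to whether the college is full.

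None of these cases arises here, because we never ask why a move is infeasible. Uniqueness also needs no separate argument, since Lemma 3 determines the profile from the matching.

The order also repairs one step. For the converse, GSLM place $\theta^c_r$ just before the first student who wants $(c,r)$. The resulting matrix need not be a profile.

**Example 1.** Take one college $c$ with one seat, one non-empty resource $r$, and students $s_1\succ_c s_2$ who accept only $(c,r_0)$. The matching $\mu=\{(s_1,c,r_0)\}$ is direct-envy stable. Nobody wants $(c,r)$, so that rule gives $\theta^c_r=2>1=\theta^c_{r_0}$. In contrast, ${\uparrow}B(\mu)=\{(s_2,c,r_0),(s_2,c,r)\}$ gives $\theta^c_r=\theta^c_{r_0}=1$.

The same market explains the convention in Definition 5. Feasibility forces $\theta^c_r\le\theta^c_{r_0}\le1$, and increasing $\theta^c_r$ alone never changes the matching. If such increases were always allowed, no profile would be optimal.

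## 6 Mechanisms

A **cutoff mechanism** starts from the zero profile and makes updates until the profile is optimal. An **update** adds one to one or several equal cutoffs of a single college, so that the result is a profile with a feasible induced matching. The three direct-envy stable mechanisms of GSLM differ only in how they choose updates:

1. **Increasing Random Cutoffs (IRC)** draws a cutoff uniformly among those below $|\mathcal S|$, and raises it if the matching stays feasible.
2. **Increasing Minimal Cutoffs (IMC)** visits the colleges in turn and increases as many of their lowest cutoffs as it can.[^3]
3. **Increasing Deep Cutoffs (IDC)** visits the cutoffs in turn and raises each as far as it can.

[^3]: We read "lowest" as the lowest value at which an update is possible, so that IMC runs until the profile is optimal, as GSLM prescribe.

Let $N=\max\{|\mathcal S|,|\mathcal C|,|\mathcal R_0|\}$.

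**Proposition 1 (GSLM, Proposition 6).** *Every cutoff mechanism, including IRC, IMC and IDC, returns a direct-envy stable matching after at most $|\mathcal X|\le N^3$ updates. These updates, with their feasibility tests, take $O(N^3)$ time in total.*

GSLM state their bound as a running time, and prove it by counting updates as we do. Neither count includes the search for the next update. For IRC as described, this search cannot be included.

**Proposition 2.** *There are markets with arbitrarily large $N$ on which IRC makes $\Omega(N^4)$ draws in expectation, rejected draws included.*

Proposition 2 only clarifies the cost model and plays no part in the other proofs.

## 7 Conclusion

Direct-envy stability and optimality of cutoffs both describe the set ${\uparrow}B(\mu)$. The first says that withholding it produces $\mu$, and the second says that it is exactly what is withheld.

Two questions remain. Can some rule find a direct-envy stable matching in $O(N^3)$ time when the search for updates is counted? And is there a comparable order when priorities depend on the resource, an extension that GSLM propose?

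## Appendix A: Missing Proofs

We write $W$ and $B$ for $W(\mu)$ and $B(\mu)$.

*Proof of Lemma 1.* If $y\sqsubseteq x$, then $y$ uses the same college as $x$ and either the same resource or none. So a feasible matching containing $x$ stays feasible when we delete $x$, delete any contract of $y$'s student, and insert $y$. Hence the feasibility clause in the definition of direct envy always holds, which gives (a). In (b), if the students were the same, this replacement in $\mu[x]$ would show that $\mu[y]$ is feasible, contrary to $y\in B$. ∎

*Proof of Lemma 2.* Suppose that $\mu$ is direct-envy stable. If $y\in B$ preceded some $x\in\mu$, then $y$ would direct-envy-block $\mu$, by Lemma 1(b) and (a). Hence ${\uparrow}B\subseteq\mathcal X\setminus\mu$.

Next let $x\in W\setminus B$. It waste-blocks $\mu$, so some $y$ dominates it. By Lemma 1(a), $y$ precedes a contract of $\mu[x]$ and is wanted under $\mu[x]$, hence also under $\mu$. Since $y$ does not waste-block $\mu$, we have $y\in B$. Thus $y$ precedes no contract of $\mu$, so it precedes $x$. This proves $W\subseteq{\uparrow}B$.

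Conversely, assume (1). Every contract preceded by a wanted contract lies in ${\uparrow}B$, and hence outside $\mu$. So nothing direct-envy-blocks $\mu$. If $x$ waste-blocks $\mu$, then by (1) some $y\in B$ precedes it. By Lemma 1(b) their students differ, so $y$ is still wanted under $\mu[x]$, and it direct-envy-blocks $\mu[x]$ by Lemma 1(a). As $y\in B$ does not waste-block $\mu$, it dominates $x$. ∎

*Proof of Lemma 3.* Let $Z=Z(\Theta)$. This set is closed and contains $B$ by (2), so ${\uparrow}B\subseteq Z$.

Suppose that $\Theta$ is optimal, and let $y$ be a $\sqsubseteq$-minimal element of $Z$. Then $Z\setminus\{y\}$ is closed, so a raise of one entry releases $y$ and nothing else. The induced matching becomes $\mu[y]$ if $y$ is wanted, and stays $\mu$ otherwise. It must be infeasible, so $y\in B$. Every element of $Z$ is preceded by a minimal one, so $Z={\uparrow}B$.

Conversely, suppose that $Z={\uparrow}B$. A raise releases one contract $(s,c,r)$, and possibly $(s,c,r_0)$ as well. The $\sqsubseteq$-least released contract $y$ is minimal in $Z$, because the new withheld set is closed. Hence $y\in B$. So $s$ moves to a released contract $x\sqsupseteq y$, and the new induced matching $\mu[x]$ is infeasible by Lemma 1(b). ∎

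*Proof of Theorem 1.* Let $\Theta$ be optimal and $\mu=\mu(\Theta)$. Lemma 3 turns (2) into (1), so $\mu$ is direct-envy stable by Lemma 2.

Conversely, let $\mu$ be direct-envy stable, and let $\Theta$ be the profile with $Z(\Theta)={\uparrow}B$. Its entries are those in the statement. Lemma 2 gives (1), which for this profile is (2), so $\Theta$ induces $\mu$. By Lemma 3, $\Theta$ is optimal and no other optimal profile induces $\mu$.

Finally, the zero profile induces the empty matching, which is feasible. Among the profiles with a feasible induced matching, one with the largest sum of entries is optimal. ∎

*Proof of Proposition 1.* Until the profile is optimal, some raise is an available update. Each update releases at least one contract, and no contract is withheld again, so there are at most $|\mathcal X|$ updates. The final matching is direct-envy stable by Theorem 1.

Store preferences and regions as tables, and keep counters of the seats and units in use. The contracts released by an update all belong to one student. Comparing each with her current contract takes constant time, as does testing and performing her move. The total is $O(|\mathcal X|)$. ∎

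*Proof of Proposition 2.* We pad a cyclic market of the kind on which deferred acceptance takes quadratically many steps. Let $n\ge4$. Take students $s_0,\dots,s_n$, colleges $c_j$ for $j\in\mathbb Z_{n+1}$, a further college $c^*$, and $n$ non-empty resources with region $\{c^*\}$. All quotas are one, and $N=n+2$.

Student $s_0$ is ranked first everywhere and accepts exactly the pairs $(c_j,r)$ with $r\in\mathcal R$. These are all infeasible, so the $n(n+1)$ corresponding cutoffs stay at zero.

For $1\le i\le n$ and $0\le k\le n$, call $k$ the *offset* of $s_i$ at $c_{i+k}$. Student $s_i$ accepts exactly the pairs $(c_j,r_0)$ and prefers larger offsets. Each $c_j$ ranks $s_1,\dots,s_n$ by increasing offset. Let $k_i$ be the offset of $s_i$ at her current college, with $k_i=-1$ if she is unmatched.

If $s_i$ holds a seat, every student with a smaller offset there is offered that seat and holds something better. For $i<n$, applying this to $s_{i+1}$ gives $k_{i+1}\ge k_i$ whenever $k_i\ge1$. For $i=n$, applying it to $s_1$ gives $k_1\ge k_n-1$ whenever $k_n\ge2$. So, from the first moment at which some $k_i\ge2$,
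$$1\le k_1\le\dots\le k_n\le k_1+1 .$$
Students move one at a time. Hence all $k_i\le2$ at that moment, and each later move increases $\sum_i k_i$ by at most $2$.

At the end some $c_j$ is vacant. Its cutoff for $r_0$ is maximal, since otherwise it could be raised. Some student has offset at least $n-1$ there and holds something better. So the moment above does occur, and at the end all $k_i\ge n-1$. There are therefore at least $n(n-3)/2$ later moves.

During these moves exactly one $c_j$ is vacant, and only a draw of its cutoff for $r_0$ can move a student. Each draw thus causes a move with probability at most $1/(n(n+1))$. The expected number of draws is at least $n^2(n+1)(n-3)/2=\Omega(N^4)$. ∎

## Appendix B: Related Literature

The model, the stability notion, the mechanisms and the correspondence in Theorem 1 are due to GSLM. Our contribution is the proof through Lemmas 2 and 3, the resulting formula for the profile, and Proposition 2.

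Fleiner and Jankó (2014) study score limits that cannot be relaxed in any single coordinate, and Azevedo and Leshno (2016) describe stable matchings by market-clearing cutoffs. Aziz et al. (2024) develop the first idea under hereditary constraints. Our equivalence (2) is the RRC form of the known fact, recorded in their Proposition 1, that fair matchings are those induced by cutoffs. Aziz et al. (2026) extend the cutoff algorithm to markets with siblings.

Kamada and Kojima (2024) characterize fair matchings under college-specific constraints by cutoff fixed points. In that setting, Ehlers and Yenmez (2026) call an applicant a *priority blocker* when she cannot be accommodated and so keeps out those behind her. The contracts in $B(\mu)$ play a similar role under constraints that couple colleges.

Working with sets of available contracts goes back at least to Hatfield and Milgrom (2005). Obtaining stability by improving an envy-free matching as far as possible follows Sotomayor (1996) and Wu and Roth (2018).
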